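\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assum}[theo]{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\kk}{\mathsf k}
\newcommand{\Od}{\mathcal I}
\newcommand{\Hy}{\mathcal H}
\newcommand{\LL}{\mathcal L}

\begin{document}
\title{A converse to Fisher's theorem\\ for empirical correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $r_n$ be the empirical Pearson coefficient of $n$ i.i.d.\ copies of a pair $(X,Y)$ of independent, non-constant random variables. If $X$ or $Y$ is normal, $r_n$ has a density proportional to $(1-r^2)^{(n-4)/2}$. We prove the converse, with no moment or regularity assumption: if $r_n$ has this law for infinitely many $n$, then $X$ or $Y$ is normal. In fact, when neither is normal, the Kolmogorov distance to this law is at least $n^{-K}$ for all large $n$, with $K$ depending on the pair. No finite set of sample sizes is enough: for every $n_0$ we construct a non-normal pair for which the law is exact for all $3\le n\le n_0$. We also show that the converse fails for the coefficient computed with known expectations.
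\end{abstract}

\section{Introduction}

The empirical Pearson coefficient of two samples $\X=(X_1,\dots,X_n)$ and $\Y=(Y_1,\dots,Y_n)$ is
\[
r_n=\frac{\sum_{i=1}^n(X_i-\bar X_n)(Y_i-\bar Y_n)}{\sqrt{\sum_{i=1}^n(X_i-\bar X_n)^2\sum_{i=1}^n(Y_i-\bar Y_n)^2}}\,.
\]
Suppose that the $(X_i,Y_i)$ are i.i.d.\ copies of a pair $(X,Y)$ of independent variables. If one of the two is normal, then $r_n$, given that it is defined, has the density
\begin{equation}\label{sph}
f_n(r)=\frac{\Gamma(\frac{n-1}2)}{\sqrt\pi\,\Gamma(\frac{n-2}2)}\,(1-r^2)^{(n-4)/2},\qquad -1<r<1,\quad n\ge3.
\end{equation}
This goes back to Fisher \cite{F15}; see \cite[Theorem 5.1.1]{Muir} for the case where the other variable is arbitrary. We call \eqref{sph} the \emph{spherical law}. It is the law behind the $t$-test for a correlation or a regression slope. From it Truong and Zani \cite{TZ} derive Sharp Large Deviations for $r_n$, to any order. They assume that one sample is spherically distributed, which for i.i.d.\ observations amounts to normality. We ask whether any other pair of independent variables has the same law, exactly or to any order. The answer is the following.

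\begin{quote}\itshape
Let $\mathcal N\subset\{3,4,\dots\}$. For independent $X$ and $Y$, the validity of \eqref{sph} for all $n\in\mathcal N$ forces one of the two variables to be normal if and only if $\mathcal N$ is infinite.
\end{quote}

The law of $r_n$ for non-normal populations has been studied for a long time; see Pitman \cite{Pit}, Gayen \cite{Gay} and Hotelling \cite{Hot}. These works measure the effect of non-normality, and to our knowledge it was not known whether the effect can vanish. The closest characterizations concern one population. Zinger and Linnik \cite{ZL} characterize the normal law by the uniformity on the sphere of the whole vector of studentized residuals. For Student's one-sample statistic, Mauldon \cite{Mau} found non-normal populations with the normal-theory law at $n=2$. Bondesson \cite{Bon} showed that this law at every $n$ implies normality, under side conditions such as the existence of all moments.

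With two unknown populations the problem is bilinear. The first corrections to \eqref{sph} are products of a cumulant of $X$ and a cumulant of $Y$, so each variable may hide the non-normality of the other. This does happen at any finite set of sample sizes (Theorem \ref{finite}). When the expectations are known, it happens at all sample sizes (Proposition \ref{known}). A proof of the converse must therefore use the empirical centering.

Our scheme is to expand the law of $r_n$ in Gegenbauer polynomials, which gives one bilinear equation in each degree. We write these equations with the unbiased estimators of products of cumulants of Fisher \cite{F30} and Tukey \cite{Tuk}, as Pitman did for the first four moments. Degree $4$ gives all the moments of one variable and constrains its cumulants. These constraints produce a favourable sign in degree $6$, which gives all the moments of the other variable. For this step we use a Gaussian tilting in the spirit of \cite{LMRS}. The idea that truncated moments bound the error of an expansion from below appears, for Student's statistic, in \cite{HW}. Finally, the equations of degrees $3,4,6,8,10,12$ are shown to be incompatible.

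Sections \ref{secinf} and \ref{secfin} treat infinite and finite sets of sample sizes. The auxiliary results are proved in Section \ref{proofs}. Section \ref{further} deals with the cumulant generating function and with known expectations. The Appendix contains the algebraic computations.

\section{Infinitely many sample sizes}\label{secinf}

\begin{assum}\label{ass}
$X$ and $Y$ are independent real random variables, neither of them almost surely constant, and the $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$.
\end{assum}

The denominator of $r_n$ vanishes with exponentially small probability. We put $r_n=0$ in that case. Conditioning on the contrary event would not affect the next theorem.

\begin{theo}\label{main}
Under Assumption \ref{ass}, suppose that neither $X$ nor $Y$ is normal. Then there is $K<\infty$, depending on their laws, such that for all large $n$
\begin{equation}\label{lower}
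2\sup_{|c|\le1}\Big|P(r_n\ge c)-\int_c^1f_n\Big|\ \ge\ \max_{1\le k\le12}\Big|E(r_n^k)-\int_{-1}^1r^kf_n(r)\,dr\Big|\ \ge\ n^{-K}.
\end{equation}
In particular, if $r_n$ has the spherical law for infinitely many $n$, then $X$ or $Y$ is normal.
\end{theo}

\subsection{The moment equations}

Throughout, $\eps=1/n$. For $x\in\R^n$ let $p_j(x)=\sum_ix_i^j$ and $S^2=p_2-\eps p_1^2$. Let $\hat x_i=\sqrt n\,(x_i-\bar x)/S(x)$, with $\hat x=0$ if $S(x)=0$. Thus $r_n=\eps\langle\hat\X,\hat\Y\rangle$.

We identify polynomials on $\Hy=\{p_1=0\}$ with translation invariant polynomials on $\R^n$. The Laplacian of $\Hy$ is $\Delta=\sum\partial_i^2-\eps(\sum\partial_i)^2$. For a homogeneous polynomial $R$, let $\Pi R$ be the harmonic polynomial on $\Hy$ which is congruent to $R$ modulo $p_1$ and $p_2$. We refer to \cite[Chapter IV]{SW} for spherical harmonics.

Let $\ka_2,\ka_3,\dots$ be indeterminates standing for cumulants, where $\ka_j$ has weight $j$. If $P$ is a polynomial of weight $k\le n$, there is a unique symmetric polynomial $\kk_P$ on $\R^n$ with $E\,\kk_P(\X)=P$ for every population having $k$ moments. It is obtained by writing $P$ in terms of moments and replacing each product of moments by its U-statistic. The map $P\mapsto\kk_P$ is a bijection onto the symmetric homogeneous polynomials of degree $k$ on $\Hy$. Adding Gaussian noise shows that $\Delta$ corresponds to $2\,\partial/\partial\ka_2$. Hence $\kk_P$ is harmonic if and only if $P$ does not involve $\ka_2$; we then call $P$ \emph{reduced}. Define
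\[
A[P]=E\,\kk_P(\hat\X),\qquad B[P]=E\,\kk_P(\hat\Y).
\]
These quantities exist without any moment assumption.

For a partition $\lambda$ of $k$, let $\ka_\lambda=\prod\ka_{\lambda_i}$ and $p_\lambda=\prod p_{\lambda_i}$, and let $c_\lambda$ be the number of set partitions of $\{1,\dots,k\}$ of type $\lambda$. \emph{All our partitions have parts $\ge3$.} Let $\pi_\lambda$ be the reduced polynomial with $\kk_{\pi_\lambda}=\Pi p_\lambda$. Put $H_k=\sum_{|\lambda|=k}c_\lambda\ka_\lambda$. This is the $k$-th moment at $\ka_1=\ka_2=0$; for instance
\[
H_2=0,\quad H_6=\ka_6+10\ka_3^2,\quad H_8=\ka_8+56\ka_5\ka_3+35\ka_4^2 .
\]

\begin{prop}\label{ident}
Let $G_k$ be the monic orthogonal polynomial of degree $k$ for $f_n$. Under Assumption \ref{ass}, for $1\le k\le n$,
\[
n^kE\big[G_k(r_n);\,S(\X)S(\Y)>0\big]=\sum_{|\lambda|=k}c_\lambda A[\ka_\lambda]B[\pi_\lambda]=\sum_{|\lambda|=k}c_\lambda B[\ka_\lambda]A[\pi_\lambda].
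\]
\end{prop}

\begin{proof}
By the moment-cumulant formula for $\langle\X,v\rangle$, the symmetrization in $x$ of $\langle x,v\rangle^k$ equals $\sum c_\lambda\kk_{\ka_\lambda}(x)p_\lambda(v)$ modulo $p_1(v)$ and $p_2(v)$. Apply $\Pi$ in $v$. For $x,v\in\Hy$ this turns $\langle x,v\rangle^k$ into the zonal harmonic $(|x||v|)^kG_k(\langle x,v\rangle/|x||v|)$. Take $x=\hat\X$ and $v=\hat\Y$, and use exchangeability and independence.
\end{proof}

Let $\Od$ be the ideal generated by the $\ka_j$ with $j$ odd, and put
\[
V=\ka_6+6\ka_3^2,\qquad W=\ka_8+42\ka_5\ka_3 .
\]
The next lemma is proved in the Appendix. Its error terms refer to coefficients.

\begin{lem}\label{gram}
\begin{itemize}
\item[(a)] If $\lambda$ has $\ell$ parts, then $\pi_\lambda=n^\ell\prod H_{\lambda_i}+O(n^{\ell-1})$.
\item[(b)] If $i,j$ are odd, there is $I\in\Od$, independent of $n$, such that
\[
\eps\,\pi_{i,j}=nH_iH_j+H_{i+j}-iH_{i-1}H_{j+1}-jH_{i+1}H_{j-1}+I+O(\eps).
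\]
\item[(c)] $\pi_6=\vartheta(q_3\ka_6+10q_2\ka_3^2)$ and $\pi_{3,3}=\vartheta(q_2\ka_6+q_1\ka_3^2)$, where $\vartheta\sim n^{-2}$ and
\begin{gather*}
q_1=n^4+16n^3+11n^2-4n,\qquad q_2=n^3-2n^2+5n-4,\\
q_3=n^3-8n^2+25n-10-40\eps .
\end{gather*}
\item[(d)] $\eps(7\pi_{4,4}-3\pi_8)=(4-102\eps)W+84\eps\,\ka_5\ka_3+(7n+O(1))\ka_4^2+O(\eps^2)$.
\end{itemize}
\end{lem}

\subsection{Asymptotic developments}

Define two derivations and an operator $D$ by
\[
D_1\ka_j=\ka_{j+1},\qquad D_2\ka_j=\ka_{j+2}+\sum_{i=1}^{j-1}\binom ji\ka_{i+1}\ka_{j-i+1},\qquad D=D_2-\eps D_1^2 .
\]
Define formal series $\Lambda(\theta)$ and $C(\theta)=\sum_{l\ge0}C_lP\,\theta^l/l!$ by $\Lambda(0)=0$, $C(0)=P$ and
\begin{equation}\label{rec}
\Lambda'=(1-\eps)\ka_2+D\Lambda-(D_1\Lambda)^2,\qquad C'=DC-2(D_1\Lambda)(D_1C).
\end{equation}
In particular $C_1P=DP$. The following properties follow by induction on $l$.
\begin{itemize}
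\item[(P1)] If $P$ has weight $k$, then $C_lP$ has weight $k+2l$. It is linear in $P$ and polynomial in $\eps$.
\item[(P2)] $C_l$ does not decrease the number of factors of a monomial. The linear part of $C_l\ka_k$ is $(1-\eps)^l\ka_{k+2l}$.
\item[(P3)] At $\eps=0$, $C_l$ maps $\Od$ into $\Od$.
\end{itemize}

When $X$ has all moments, we always standardize it to mean $0$ and variance $1$. We write $P^X$ for the value of $P$ when $\ka_j$ is the $j$-th cumulant of $X$ for $j\ge3$, \emph{and $\ka_2$ is set to $0$}. For a given weight $k$ put
\[
N=n-1+2k,\quad \gamma=E\big[(\chi^2_N/n)^{-k/2}\big]=1+O(\eps),\quad w_l=\frac{(-1)^l}{l!}\prod_{i=0}^{l-1}\frac{k/2+i}{N+2i}\,.
\]

\begin{prop}\label{dev}
Let $X$ have all moments and let $P$ be reduced of weight $k$. Then $A[P]/\gamma$ has an asymptotic expansion in powers of $\eps$. If $q\ge0$ is an integer and $\eps^l(C_lP)^X=O(\eps^q)$ for every $l$, then
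\begin{equation}\label{devf}
A[P]=\gamma\sum_{l\le q}w_l\,(C_lP)^X+O(\eps^{q+1}).
\end{equation}
If moreover $\ka_4^X=0$, the sum over $l\le q+1$ gives an error $O(\eps^{q+2})$. Formula \eqref{devf} also holds when $P$ has coefficients of size $O(n)$, provided each $(C_lP)^X$ is bounded.
\end{prop}

Given an infinite set $\mathcal N$ of integers, call a sequence \emph{negligible} if it is $O(n^{-K})$ along $\mathcal N$ for every $K$.

\begin{lem}\label{mom}
Let $X$ be non-constant. Let $P=\ka_4$, or $P=\ka_6+\beta\ka_3^2$, where $\beta/n$ has an asymptotic expansion in powers of $\eps$ with a positive limit. If $A[P]$ is negligible, then $X$ has all moments.
\end{lem}

\begin{lem}\label{quad}
Let $X$ be non-normal with all moments, and let $A[\ka_4]$ be negligible. Then the least $a\ge3$ with $\ka_a^X\ne0$ is odd, say $a=2\alpha+1$, and $\ka_j^X=0$ for even $j<2a$. Put $\alpha_i=\alpha(\alpha-1)\cdots(\alpha-i+1)$. For each weight $k=2h$ with $3\le h\le a$ there is a sequence $t$, with $|t|\asymp\eps^{a-h}$, such that in weight $k$, up to errors $O(\eps t)$,
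\begin{gather*}
A[H_k]=(a+1)\Big(\alpha\frac{(a-2)!}{(a-h)!}-\alpha_{h-1}\Big)t,\\
A[\ka_{2i+1}\ka_{2j+1}]=\alpha_i\alpha_j\,t,\qquad nA[\ka_{2i}\ka_{2j}]=-2\alpha_i\alpha_j\,t .
\end{gather*}
Moreover $A[\ka_\lambda]=O(\eps^at)$ if $|\lambda|=k$ and $\lambda$ has at least three parts.
\end{lem}

These three results are proved in Section \ref{proofs}.

\subsection{Proof of Theorem \ref{main}}

The first inequality in \eqref{lower} is an integration by parts. Suppose that no $K$ satisfies the second. Then the first twelve moment differences are negligible along some infinite set $\mathcal N$. The coefficients of $G_k$ are bounded in $n$, so the sums in Proposition \ref{ident} are negligible for $k\le12$. Call this statement $(E_k)$. We derive a contradiction.

\medskip\noindent\emph{Step 1: existence of moments.}
By $(E_4)$, $A[\ka_4]B[\ka_4]$ is negligible. After shrinking $\mathcal N$ and exchanging $X$ and $Y$ if necessary, $|A[\ka_4]|\le|B[\ka_4]|$ on $\mathcal N$, so $A[\ka_4]$ is negligible. Lemmas \ref{mom} and \ref{quad} now apply to $X$. For $k=6$ they give $A[H_6]\sim(a+1)\alpha^2t$ and $A[\ka_3^2]\sim\alpha^2t$. Hence $\varrho=A[\ka_6]/A[\ka_3^2]$ has an expansion in powers of $\eps$, with limit $a-9$.

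Divide the second form of $(E_6)$ by $A[\pi_6]\asymp nt$. By Lemma \ref{gram}(c), $B[Q]$ is negligible, where
\begin{equation}\label{beta}
Q=\ka_6+\beta\ka_3^2,\qquad\beta=10\,\frac{q_1+q_2\varrho}{10q_2+q_3\varrho}\sim\frac{10n}{a+1}\,.
\end{equation}
By Lemma \ref{mom}, $Y$ has all moments.

\medskip\noindent\emph{Step 2: the first cumulants of $Y$.}
By \eqref{devf} and (P2), $|A[\ka_3]|\asymp\eps^{(a-3)/2}$. So $(E_3)$ makes $B[\ka_3]$ negligible. A first nonzero odd cumulant of $Y$ would give $B[\ka_3]$ an exact polynomial order in the same way. Hence all odd cumulants of $Y$ vanish. By (P3), for $P\in\Od$ we have $(C_lP)^Y=O(\eps)$, and for reduced $P\in\Od$
\begin{equation}\label{odd}
B[P]=w_1(DP)^Y+O(\eps^3)=O(\eps^2).
\end{equation}

Let $b\ge4$ be least with $\ka_b^Y\ne0$; it exists because $Y$ is not normal. If $b\ge6$, then $|B[\ka_6]|\asymp\eps^{b/2-3}$. On the other hand $(C_l\ka_3^2)^Y=0$ for $l<b-3$ by (P2), so $\beta B[\ka_3^2]=O(\eps^{b-3})$. This is impossible, since $B[Q]$ is negligible. Therefore $y:=\ka_4^Y\neq0$, and letting $n\to\infty$ in $B[Q]$ gives $\ka_6^Y=0$. All the $(C_lQ)^Y$ are bounded, and
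\begin{equation}\label{CQ}
Q^Y=0,\quad (C_1Q)^Y=(1-\eps)\ka_8^Y+(20-2\eps\beta)y^2,\quad(C_2Q)^Y=(1-\eps)^2\ka_{10}^Y .
\end{equation}
Write $H_8^Y=\mu y^2$ and $H_{12}^Y=\eta y^3$. The term of order $\eps$ in $B[Q]$ gives
\[
\ka_8^Y=-\frac{20a}{a+1}\,y^2,\qquad\mu=15+\frac{20}{a+1}\,.
\]

\medskip\noindent\emph{Step 3: leading terms in higher degree.}
Let $k\in\{8,10,12\}$. Suppose that for two sequences $t,t'$ of exact polynomial order, and for all $\lambda$ of weight $k$:
\begin{itemize}
\item $B[\ka_\lambda]=O(t')$, and $B[\ka_\lambda]=O(\eps t')$ if $\lambda$ has an odd part;
\item $A[\ka_\lambda]=O(t)$, and $A[\ka_\lambda]=O(\eps t)$ if $\lambda$ consists of two even parts;
\item if $\lambda$ has $\ell\ge3$ parts, then $A[\ka_\lambda]=O(\eps^{\ell-1}t)$, and $A[\ka_\lambda]=O(\eps^\ell t)$ when all parts are even.
\end{itemize}
Then Lemma \ref{gram}(a,b) turns the first form of $(E_k)$, divided by $n$, into
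\begin{multline}\label{star}
A[H_k]B[H_k]+\sum_{(i,j)\text{ odd}}c_{i,j}A[\ka_i\ka_j]\,B[nH_iH_j-iH_{i-1}H_{j+1}-jH_{i+1}H_{j-1}]\\
+\sum_{(i,j)\text{ even}}c_{i,j}\,nA[\ka_i\ka_j]\,B[H_iH_j]=O(\eps tt'),
\end{multline}
where the sums run over partitions of $k$ into two parts. The conditions on $A$ hold for $a\ge5$ and $k\le2a$ by Lemma \ref{quad}. For $a=3$ they are checked in Step 5.

The conditions on $B$ hold with $t'=1$. For $k=8$, using \eqref{odd}, we get
\begin{equation}\label{e8}
\mu A[H_8]-280A[\ka_5\ka_3]+35nA[\ka_4^2]=O(\eps t).
\end{equation}
If $\ka_{10}^Y=0$, every monomial of weight $10$ vanishes at $Y$. For $k=10$ we may then take $t'=\eps$ and replace $B[P]$ by $w_1(DP)^Y$. Up to $O(\eps)$, the values of $(DP)^Y/y^3$ for
\[
P=H_{10},\quad H_6H_4,\quad nH_7H_3,\quad nH_5^2
\]
are $\eta-45\mu$, $\mu-15$, $-2\mu$ and $0$. Since $c_{7,3}=120$, $c_{5,5}=126$ and $c_{6,4}=210$, we obtain
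\begin{multline}\label{e10}
(\eta-45\mu)A[H_{10}]-120(9\mu-105)A[\ka_7\ka_3]\\
-(\mu-15)\big(1260A[\ka_5^2]-210nA[\ka_6\ka_4]\big)=O(\eps t).
\end{multline}

\medskip\noindent\emph{Step 4: the case $a\ge5$.}
In units of $\alpha^2(\alpha-1)t$, the quantities $A[H_8]$, $A[\ka_5\ka_3]$ and $nA[\ka_4^2]$ tend to $3(a+1)$, $1$ and $-2(\alpha-1)$. So \eqref{e8} reads
\[
3(30\alpha+50)-280-70(\alpha-1)=20(\alpha-3)=0 .
\]
Only $a=7$ remains. Then $\mu=35/2$ and $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(3,6,6,0)$.

For $k=10$, in units of $t$, the limits of $A[H_{10}]$, $A[\ka_7\ka_3]$, $A[\ka_5^2]$ and $nA[\ka_6\ka_4]$ are $1440$, $18$, $36$ and $-72$. Formula \eqref{star} with $t'=1$ gives $\ka_{10}^Y=0$. Then \eqref{e10} gives
\[
1440(\eta-45\mu)=113400+113400+37800,\qquad\text{so}\quad\eta=3885/4 .
\]
For $k=12$, the limits of $A[H_{12}]$, $A[\ka_7\ka_5]$, $A[\ka_9\ka_3]$ and $nA[\ka_8\ka_4]$ are $2880$, $36$, $0$ and $0$. Since $H_6^Y=0$ and $c_{7,5}=792$, formula \eqref{star} gives
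\[
2880\,\eta=792\cdot36\cdot5\mu,\qquad\text{so}\quad\eta=3465/4 .
\]
This is a contradiction.

\medskip\noindent\emph{Step 5: the case $a=3$.}
Now $\ka_4^X=0$, $\mu=20$ and $\ka_8^Y=-15y^2$. Put $x=(\ka_3^X)^2>0$. In this step, cumulants outside brackets and without superscript are evaluated at $X$. The recursion \eqref{rec} gives, at $X$ (see the Appendix),
\begin{equation}\label{table}
\begin{aligned}
C_1\ka_4&=V-\eps\ka_6,\\
C_2\ka_4&=(1-\eps)^2\ka_8+(40-56\eps)\ka_5\ka_3,\\
C_3\ka_4&=\ka_{10}+92\ka_7\ka_3+108\ka_5^2+O(\eps),\\
C_1V&=W-\eps(\ka_8+12\ka_5\ka_3),\\
C_2V&=\ka_{10}+96\ka_7\ka_3+112\ka_5^2+O(\eps),\\
C_1W&=\ka_{10}+98\ka_7\ka_3+112\ka_5^2+O(\eps),\\
C_1\ka_4^2&=-2\eps\ka_5^2,\qquad C_2\ka_4^2=2V^2+O(\eps).
\end{aligned}
\end{equation}
The term of order $\eps$ in $A[\ka_4]$ gives $V^X=0$, that is $\ka_6=-6x$. It follows that $(D(\ka_4P))^X=O(\eps)$, so $A[\ka_4P]=O(\eps^2)$ for every reduced $P$. Hence Step 3 applies with $t=1$ for $k=8$ and $k=10$, and \eqref{e8} says that $W^X=0$.

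Since $A[\ka_4]$ is negligible, Proposition \ref{dev} with $q=2$ gives
\begin{equation}\label{e4}
-12\eps x+\frac{3\,C_2\ka_4}{n+9}-\frac{4\,C_3\ka_4}{(n+9)(n+11)}=O(\eps^3).
\end{equation}
At order $\eps$ we get $\ka_8+40\ka_5\ka_3=4x$. Together with $W^X=0$ this yields
\[
\ka_5\ka_3=-2x,\quad\ka_5^2=4x,\quad\ka_8=84x,\quad C_2\ka_4=(4-56\eps)x+O(\eps^2).
\]
At order $\eps^2$, \eqref{e4} then gives $C_3\ka_4=-69x+O(\eps)$. Write $\ka_7\ka_3=zx$. From \eqref{table},
\[
C_1V=-60\eps x,\quad C_2V=(4z-53)x+O(\eps),\quad C_1W=(6z-53)x+O(\eps).
\]
Proposition \ref{dev} now gives
\begin{equation}\label{vals}
\begin{aligned}
A[V]&=(24z-138)x\eps^2+O(\eps^3),&A[W]&=-4(6z-53)x\eps+O(\eps^2),\\
A[\ka_4^2]&=32x\eps^2+O(\eps^3),&A[H_{10}]&=(28z+3)x+O(\eps).
\end{aligned}
\end{equation}
Thus $\varrho=-6+(24z-138)\eps^2+O(\eps^3)$. With $\omega=\frac{123}2-6z$, formulas \eqref{beta} and \eqref{CQ} become
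\[
\beta=\tfrac52n\big(1+3\eps+\omega\eps^2+O(\eps^3)\big),\qquad(C_1Q)^Y=-5\omega y^2\eps^2+O(\eps^3).
\]
Therefore $B[Q]=6\ka_{10}^Y\eps^2+O(\eps^3)$, and so $\ka_{10}^Y=0$. Three more equations determine $z$, $\eta$ and $y$.

First we use degree $8$ at the next order. All monomials of weight $10$ vanish at $Y$, so $B[\ka_8+15\ka_4^2]=O(\eps^2)$ and $B[\ka_5\ka_3]=O(\eps^3)$. The second form of $(E_8)$ therefore gives $\eps A[7\pi_{4,4}-3\pi_8]=O(\eps^2)$. By Lemma \ref{gram}(d) and \eqref{vals},
\[
-16(6z-53)-168+224=0,\qquad\text{so}\quad z=\tfrac{113}{12},\quad\omega=5 .
\]
Next, \eqref{e10} gives
\[
(\eta-900)(28z+3)=9000z+25200,\qquad\text{so}\quad\eta=1320-\tfrac{123}{16}\,.
\]
Finally we use degree $6$ at order $\eps^3$. By the Appendix,
\begin{equation}\label{C3}
(C_3\ka_6)^Y=(\eta-990)y^3+O(\eps),\qquad n(C_3\ka_3^2)^Y=-132y^3+O(\eps).
\end{equation}
Hence $(C_3Q)^Y=(\eta-1320)y^3+O(\eps)$, and \eqref{devf} with $q=3$ gives
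\[
B[Q]=\big(75y^2-10(\eta-1320)y^3\big)\eps^3+O(\eps^4).
\]
As $y\ne0$, we must have $y=-40/41$. But then $E(Y^6)=15+15y=15/41$, whereas $E(Y^6)\ge(EY^2)^3=1$. This contradiction proves the theorem. \qed

\section{Finitely many sample sizes}\label{secfin}

\begin{theo}\label{finite}
For every $n_0\ge3$ there are independent non-normal variables $X$ and $Y$, with smooth positive densities and all moments, such that $r_n$ has the spherical law for every $3\le n\le n_0$.
\end{theo}

We choose $X$ so that only finitely many equations remain, and solve them by perturbing a normal $Y$. The next lemma, proved in Section \ref{proofs}, shows that these equations are not degenerate. Let $R_h$ and $R_h'$ be the sums of all distinct monomials of the forms
\[
x_{i_1}^2\cdots x_{i_h}^2\qquad\text{and}\qquad x_{i_1}^2\cdots x_{i_{h-1}}^2x_{i_h}x_{i_{h+1}},
\]
with distinct indices; thus $R_n'=0$. Let ${\bf e}_1=(1,0,\dots,0)$ and $\LL(R)=(\Pi R)({\bf e}_1)$.

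\begin{lem}\label{nonzero}
If $n\ge3$, $2\le h\le n$ and $(n,h)\ne(3,2)$, then $\LL(R_h)\ne0$ or $\LL(R_h')\neq0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $\varphi$ be the standard normal density and $\Z$ a standard normal vector in $\R^n$. For $H$ harmonic and homogeneous of degree $k\geq1$ on $\Hy$, we show in Section \ref{pfdev} that
\begin{equation}\label{shift}
E\,H\big(\widehat{\Z+v}\big)=\gamma H(v)\sum_{l\ge0}w_lS(v)^{2l},\qquad v\in\R^n .
\end{equation}

\emph{Choice of $X$.} Let $X$ have the non-normal density $\varphi+\delta\varphi''$, with $0<\delta<1$. The density of $\X$ is $\sum_{h\le n}\delta^hR_h(\partial)\varphi^{\otimes n}$. Write $(R,R')=R(\partial)R'(0)$ for the usual scalar product of polynomials. Multiplication by $S^2$ is adjoint to $\Delta$, so \eqref{shift} gives
\begin{equation}\label{band}
E\,H(\hat\X)=\gamma\sum_{h\le n,\ 2h=k+2l}\delta^hw_l\,(\Delta^lR_h,H).
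\end{equation}
This vanishes if $k$ is odd or $k>2n$.

For any $Y$ with a density we have $n^kE\,G_k(r_n)=E\,\Psi_{n,k}(\hat\Y)$, where $\Psi_{n,k}=E\,\Pi\langle\hat\X,\cdot\rangle^k$ is a symmetric harmonic polynomial. There is no nonzero symmetric harmonic of degree $2$, and none of degree $4$ when $n=3$. It is therefore enough to obtain $E\,\Psi_{n,k}(\hat\Y)=0$ for $k=2h$ and the finitely many pairs $(n,h)$ of Lemma \ref{nonzero} with $n\le n_0$.

For such a pair, $n\Psi_{n,k}({\bf e}_1)=E\,\Pi p_k(\hat\X)$. For symmetric $R$ of degree $k$ we have $(R,\Pi p_k)=(\Pi R,p_k)=n\,k!\,\LL(R)$. Moreover
\[
\Delta R_{h+1}=2(1-\eps)(n-h)R_h-8\eps R_h' .
\]
By \eqref{band} and Lemma \ref{nonzero}, $\Psi_{n,k}({\bf e}_1)$ is a polynomial in $\delta$ whose coefficient of $\delta^h$ or of $\delta^{h+1}$ is not zero. Fix $\delta$ so that none of these finitely many polynomials vanishes.

\emph{Choice of $Y$.} Let $Y$ have density $(1+\psi)\varphi$, where $\psi$ is small, smooth and compactly supported, and $\int\psi\varphi=0$. The map $\psi\mapsto E\,\Psi_{n,k}(\hat\Y)$ is polynomial and vanishes at $0$. Its differential at $0$ is $n\int\psi K_{n,k}\varphi$, where $K_{n,k}(u)=E[\Psi_{n,k}(\hat\Z)\mid Z_1=u]$.

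We claim that $1$ and the $K_{n,k}$ are linearly independent. By \eqref{shift}, $E\,K_{n,k}(Z_1+t)$ is a nonzero multiple of
\[
g_{n,h}(t)=t^{2h}\,{}_1F_1\Big(h;\,2h+\frac{n-1}2;\,-\frac{(1-\eps)t^2}2\Big).
\]
These functions vanish at $0$. For fixed $n$ they vanish to different orders, so they are independent. By Euler's integral and $h$ integrations by parts, $g_{n,h}(t)$ is a multiple of
\[
\int_0^1\big(e^{-(1-\eps)t^2s/2}-1\big)\,\frac{d^h}{ds^h}\Big[s^{h-1}(1-s)^{h+(n-3)/2}\Big]\,ds .
\]
So a nontrivial combination with fixed $n$ is, up to an additive constant, the Laplace transform at $t^2/2$ of a nonzero analytic function on $(0,1-1/n)$. In a linear relation, the function belonging to the largest $n$ would have to vanish near $1-1/n$, which is impossible. This proves the claim.

Hence there is a finite-dimensional space of functions $\psi$ on which the joint differential is onto and has a nontrivial kernel. By the implicit function theorem, all the equations hold for some arbitrarily small $\psi\ne0$. The density $(1+\psi)\varphi$ equals $\varphi$ outside a compact set but not everywhere, so it is not normal.
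\end{proof}

\section{Proofs}\label{proofs}

Put $M(u,\theta)=E\,e^{uX+\theta X^2}$. Let $P(u,\theta)$ be the value of $P$ at the cumulants $\partial_u^j\log M$ of the tilted law. Since $\kk_P$ is unbiased for that law,
\begin{equation}\label{tilt}
E\big[\kk_P(\X)\,e^{up_1(\X)+\theta p_2(\X)}\big]=M(u,\theta)^nP(u,\theta).
\end{equation}
This holds for $\theta<0$ without moment assumptions. It also holds as an identity of formal series in $(u,\theta)$ whose coefficients are polynomials in the cumulants.

\subsection{Proof of Proposition \ref{dev} and of formula \eqref{shift}}\label{pfdev}

Apply $\partial_\theta-\eps\partial_u^2$ to \eqref{tilt} at the origin, with $\ka_1=0$, and use $\partial_\theta M=\partial_u^2M$. For $n\ge k+2$ we get
\begin{equation}\label{T}
S^2\kk_P=\kk_{TP},\qquad T=(n-1)\ka_2+D .
\end{equation}
Equations \eqref{rec} say exactly that $e^{\theta T}P=e^{n\Lambda}C$. Writing $e^{n\Lambda}=\sum\zeta_i\theta^i/i!$, we have
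\begin{equation}\label{fact}
T^lP=\sum_{i\le l}\binom li\zeta_i\,C_{l-i}P .
\end{equation}
The coefficient of $\theta^i$ in $\Lambda$ has weight $2i$ and is polynomial in $\eps$. So $\Lambda^X=O(\theta^2)$, which gives $\zeta_i^X=O(n^{\lfloor i/2\rfloor})$ and $(T^lP)^X=O(n^{l/2})$. If $\ka_4^X=0$, then $\Lambda^X=O(\theta^3)$ and $\eps^i\zeta_i^X=O(\eps^2)$ for $i\ge1$. Since $w_l=O(\eps^l)$, all the assertions follow from \eqref{fact} once we prove that, for every $L$,
\begin{equation}\label{devT}
A[P]=\gamma\sum_{l\le L}w_l(T^lP)^X+O(n^{-(L+1)/2}).
\end{equation}

Let $g(s)=(s/n)^{-k/2}$, so that $\kk_P(\hat\X)=\kk_P(\X)g(S^2)$ when $S>0$. Let $\ell_l$ be the monic Laguerre polynomials, orthogonal for $\chi^2_N$. Their squared norms are $2^ll!\prod_{i<l}(N+2i)$. By Rodrigues' formula, $E[g(s)\ell_l(s)]=2^lE[s^lg^{(l)}(s)]$ for $s\sim\chi_N^2$. Hence
\[
g=\gamma\sum_lw_l\ell_l\quad\text{in }L^2(\chi^2_N).
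\]
For $H$ harmonic of degree $k$, the classical relation between Hermite and Laguerre polynomials is
\begin{equation}\label{HL}
e^{\Delta/2}\big(\ell_l(S^2)H\big)=S^{2l}H .
\end{equation}
The series $g(S^2)H=\gamma\sum w_l\ell_l(S^2)H$ converges in $L^2$ of the law of $\Z$, hence in $L^1$ of the law of $\Z+v$. With \eqref{HL} this proves \eqref{shift}.

Changing $\ka_2$ from $0$ to $1$ corresponds to $e^{\Delta/2}$. So \eqref{T} and \eqref{HL} also give
\[
E[\kk_P(\X)\ell_l(S^2)]=(T^lP)^X .
\]
Let $\tau=\sum_{l\le L}\tau_l\ell_l$ be the Taylor polynomial of degree $L$ of $g$ at $n$. In every $L^p$ we have $\kk_P(\X)=O(1)$ and $S^2/n-1=O(n^{-1/2})$. The event $\{S^2<n/2\}$ has superpolynomially small probability, and $\kk_P(\hat\X)$ is polynomially bounded. Therefore
\[
A[P]=E[\kk_P(\X)\tau(S^2)]+O(n^{-(L+1)/2}).
\]
Likewise $\|g-\tau\|_{L^2(\chi^2_N)}=O(n^{-(L+1)/2})$, so $\tau_l=\gamma w_l+O(n^{-(L+1+l)/2})$. Together with $(T^lP)^X=O(n^{l/2})$, this proves \eqref{devT}. \qed

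\subsection{Proof of Lemma \ref{mom}}

\emph{An integral representation.} Let $s$ have the Gamma law of shape $k/2$ and let $g$ be standard normal, independent of each other and of $\X$. Write $\mathbb E$ for the expectation in $(s,g)$, and put
\[
(u,\theta)=\eps\,(g\sqrt{2s},\,-s),\qquad\hat\sigma^2=S(\X)^2/n .
\]
Given $\X$ with $\hat\sigma>0$, the pair $(s',g')=(s/\hat\sigma^2,\ g+\sqrt{2s}\,\bar X_n/\hat\sigma)$ has density $\hat\sigma^ke^se^{up_1+\theta p_2}$ with respect to the law of $(s,g)$. By \eqref{tilt}, for $P$ of weight $k$ and any Borel set $\Omega$,
\begin{equation}\label{rep}
E\big[\kk_P(\hat\X);\,(s',g')\in\Omega\big]=\mathbb E\big[e^sM(u,\theta)^nP(u,\theta);\,(s,g)\in\Omega\big].
\end{equation}
In particular
\begin{equation}\label{pos}
A[\ka_3^2]\ge0\qquad(n\ge6).
\end{equation}

Choose two disjoint compact intervals charged by $X$. Outside an event of exponentially small probability, each contains a fixed positive fraction of the sample, and then $1/\hat\sigma$ and $|\bar X_n|/\hat\sigma$ are bounded. So for $\Omega=\Omega_n=\{s+g^2\le\log^2n\}$, the left side of \eqref{rep} differs from $A[P]$ by a negligible amount.

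\medskip\noindent\emph{The moment of order $k$.} Let $k\in\{4,6\}$ be the weight of the polynomial $P$ in the lemma. Then $\eps A[\pi_k]$ is bounded above on $\mathcal N$. For $k=4$ this is clear. For $k=6$ it follows from Lemma \ref{gram}(c) and \eqref{pos}, because $10q_2/q_3\le\beta$ for large $n$. At $\hat\X$ we have
\[
\eps\Pi p_4=\eps p_4+O(1),\qquad\eps\Pi p_6=\eps p_6+O(1+\eps p_4),\qquad \eps p_4\le(\eps p_6)^{2/3}.
\]
Hence $E[\eps p_k(\hat\X)]$ is bounded on $\mathcal N$.

If $E(X^k)=\infty$, however, then $\eps p_k(\hat\X)\to\infty$ almost surely. When $E(X^2)<\infty$ this is the law of large numbers. Otherwise $\hat\sigma\to\infty$, so the empirical law of the differences $\hat X_i-\hat X_j$ tends to the point mass at $0$. Its second moment equals $2$, so its fourth moment tends to infinity. By Fatou's lemma, $E(X^k)<\infty$. We standardize $X$.

\medskip\noindent\emph{Higher moments.} Suppose that $E(X^{2q})<\infty=E(X^{2q+2})$ for an integer $q\ge k/2$. Put
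\[
j=q-k/2,\qquad\delta_n=\eps^jE\big[X^{2q}\min(1,\eps X^2)\big].
\]
Then $\eps^{j+1}\ll\delta_n\ll\eps^j$. Splitting at a large fixed value of $|X|$ shows that
\begin{equation}\label{small}
\eps^jE\big[(1+|X|)^{2q-1}\min(1,\eps(1+X^2))\big]=o(\delta_n).
\end{equation}
Let $\xi=sX^2-g\sqrt{2s}\,X\ge-g^2/2$ and $M_i=E[X^ie^{-\eps\xi}]$, the expectation being in $X$. Let
\[
e_j(v)=(-1)^{j+1}\Big(e^{-v}-\sum_{i\le j}\frac{(-v)^i}{i!}\Big).
\]
We have $|e_j(v)|\asymp|v|^j\min(1,|v|)$ for $v\ge-1$, and $e_j(v)\ge0$ for $v\ge0$.

We expand in powers of $\eps$, with coefficients polynomial in $(\sqrt s,g)$. The following remainder bounds hold uniformly on $\Omega_n$, up to a fixed power of $1+s+g^2$.
\begin{itemize}
\item $M_0=1-\eps s+\cdots$ has an expansion with remainder $O(\eps^q)$. So $e^sM_0^n=1+\cdots$ has one with remainder $O(\eps^{q-1})$. This is $O(\eps^{j+1})$ if $k=4$, and $O(\eps^{j+2})$ if $k=6$.
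\item For $i<k$, the remainder of $M_i$ after order $j$ is $o(\delta_n)$, by \eqref{small}.
\item For $i\le k-3$, the remainder of $M_i$ after order $j+1$ is $o(\eps\delta_n)$, by \eqref{small}.
\item The remainder of $M_k$ after order $j$ is $(-1)^{j+1}E[X^ke_j(\eps\xi)]=O(\delta_n)$.
\end{itemize}
For fixed $s>0$ and $g$ we have $\xi\ge sX^2/2$ when $|X|$ is large. Hence $\liminf\delta_n^{-1}E[X^ke_j(\eps\xi)]>0$.

Now $\ka_k(u,\theta)$ is $M_k/M_0$ plus a polynomial in the $M_i/M_0$ with $i<k$. When $k=6$, the term $\beta\ka_3(u,\theta)^2$ involves only $i\le3$, and the extra factor $\eps$ in the bounds above absorbs $\beta=O(n)$. Integrating in \eqref{rep} and using Fatou's lemma, we find constants $d_i$ such that
\[
A[P]=\sum_{i=-1}^jd_i\eps^i+(-1)^{j+1}\rho_n,\qquad\rho_n\asymp\delta_n .
\]
Since $A[P]$ is negligible and $\rho_n=o(\eps^j)$, all the $d_i$ vanish. Then $\rho_n$ is negligible, which contradicts $\delta_n\gg\eps^{j+1}$. \qed

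\subsection{Proof of Lemma \ref{quad}}

Let $a\ge3$ and $b\ge4$ be the least odd and the least even order of a nonzero cumulant of $X$. At least one is finite. If $b<2a$, the only monomial of positive even weight $\le b$ that does not vanish at $X$ is $\ka_b$. Then $|A[\ka_4]|\asymp\eps^{b/2-2}$ by (P2) and \eqref{devf}, which is excluded. So $a$ is finite and $b\ge2a$.

Let $P$ be reduced of weight $k=2h$, with $2\le h\le a$, and put $l=a-h$. Monomials of positive even weight $<2a$ vanish at $X$. So $(C_iP)^X=0$ for $i<l$, and by \eqref{fact}, $(C_iP)^X=(T^iP)^X$ for $i=l,l+1$. From \eqref{tilt} and \eqref{T},
\[
e^{\theta T}P=e^{-\eps\theta\partial_u^2}\big[M^nP(u,\theta)\big]\Big|_{u=0}.
\]
The operation on the right sends $1$ to $1$, $u^2$ to $-2\eps\theta$, and higher powers of $u$ to $O(\eps^2)$.

Evaluated at $X$, with $\ka_2=0$, we have $M=1+\sum_{j\ge a}H_j^XF_j$, where $F_j$ is the coefficient of $v^j$ in $e^{uv+\theta v^2}$. Thus $\partial_uF_j=F_{j-1}$, and
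\[
F_{a-2i-1}=\frac{\alpha_i}{\alpha!}\,\theta^{\alpha-i}+O(u^2),\qquad F_{a-2i}=\frac{\alpha_i}{\alpha!}\,u\,\theta^{\alpha-i}+O(u^3).
\]
Put $t=\gamma\,l!\,w_l(\ka_a^X/\alpha!)^2$.

For $P=\ka_i\ka_j$, the part of weight $2a$ of $M^nP(u,\theta)$ is $(\ka_a^X)^2F_{a-i}F_{a-j}$. With \eqref{devf}, this gives the formula for $i,j$ odd. For $i,j$ even it gives the main term, which carries a factor $\eps$. In that case the part of weight $2a+2$ is also a sum of products of two odd functions of $u$. So $(C_{l+1}P)^X=O(\eps)$, and \eqref{devf} applies with $q=l+1$.

For $P=H_k$, expand $\log M$ to second order. The products $F_{a-i}F_{a-k+i}$ with $3\le i\le k-3$ cancel, and the part of weight $2a$ of $M^nP(u,\theta)$ is
\[
H_{2a}^XF_{2a-k}+(\ka_a^X)^2\big(nF_aF_{a-k}-kF_{a-1}F_{a-k+1}\big),
\]
up to a multiple of $u^2$ with bounded coefficients. Since $2\alpha_h+k\alpha_{h-1}=(a+1)\alpha_{h-1}$,
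\[
\frac{A[H_k]}t=\frac{\alpha!^2H_{2a}^X}{(\ka_a^X)^2(a-h)!}-(a+1)\alpha_{h-1}+O(\eps).
\]
For $h=2$ the left side is negligible, so $\alpha!^2H_{2a}^X/(\ka_a^X)^2=(a+1)\alpha\,(a-2)!$. This gives the formula for $A[H_k]$.

Finally, a monomial of even weight with at least three factors vanishes at $X$ unless its weight is at least $4a$. With (P2), this proves the last assertion. \qed

\subsection{Proof of Lemma \ref{nonzero}}

Put $k=2h$ and $m=n-1$.

\medskip\noindent\emph{The cases $h=2$ and $(n,h)=(5,4)$.} Let $\sigma_j$ be the elementary symmetric polynomials, and work modulo $p_1,p_2$. For $n\ge4$ we have $p_4\equiv-2R_2\equiv-4\sigma_4\not\equiv0$. For $n=5$ we have $R_4=\sigma_4^2-2\sigma_3\sigma_5$, $R_4'=\sigma_3\sigma_5$ and $p_8\equiv4\sigma_4^2+8\sigma_3\sigma_5\not\equiv0$. In both cases $p_k$ is congruent to a combination of $R_h$ and $R_h'$, and $n\,k!\,\LL(p_k)=(\Pi p_k,\Pi p_k)>0$.

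\medskip
For the other cases we use the uniqueness of zonal harmonics. Let $e=(m,-1,\dots,-1)\in\Hy$. Consider a linear form on homogeneous polynomials of degree $k$ that vanishes on multiples of $p_1$ and of $S^2$, and is invariant under the isometries of $\Hy$ fixing $e$. Any such form is a multiple of $\LL$. So it suffices to find one that is not zero at $R_h$ or at $R_h'$.

\medskip\noindent\emph{The case $h$ odd, and the case $h$ even with $4\le h<n$, $n\ge6$.} Put $\nu=n-4+k$ and
\[
\LL_1(R)=\iint|v-u|^\nu\,\big(R(\partial)\varphi^{\otimes n}\big)(v,u,\dots,u)\,du\,dv .
\]
Integration along $(1,\dots,1)$ kills the multiples of $p_1$. It leaves a multiple of $\int_0^\infty t^\nu(R(\partial)\varphi_\Hy)(te)\,dt$, where $\varphi_\Hy$ is the normal density on $\Hy$. This has the required invariance. It vanishes on multiples of $S^2$, as one sees by differentiating in $x\ne0$ the identity $\int_0^\infty t^{n-2}(\Delta\varphi_\Hy)(tx)\,dt=0$. So $\LL_1$ is a multiple of $\LL$.

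Let $F(u)=E|Z_1-u|^\nu$ and $s=u^2$. The function $F''$ is positive and increases with $|u|$, and $F''+uF'=\nu F$. Hence
\begin{equation}\label{F}
uF'\le sF'',\qquad(1-s)F\le F''/\nu .
\end{equation}
Up to positive factors, $\LL_1(R_h)$ and $\LL_1(R_h')$ equal
\begin{gather*}
\int\big[hF''+(n-h)(s-1)F\big](s-1)^{h-1}\varphi^m\,du,\\
\int\big[(h-1)sF''-2(s-1)uF'+(m-h)s(s-1)F\big](s-1)^{h-2}\varphi^m\,du .
\end{gather*}
If $h$ is odd, the first integral is positive by \eqref{F}, since $\nu\ge n$.

If $h$ is even, use $\int(F'(s-1)^{h-1}\varphi^m)'\,du=0$ to replace $(s-1)uF'$ by $\big((s-1)F''+2(h-1)uF'\big)/m$ in the second integral. By \eqref{F}, the new bracket is at least
\[
\frac{F''}m\big[(h-1)(m-4)s-2(s-1)\big]+(m-h)s(s-1)F .
\]
For $s\ge1$ this is positive, as $(h-1)(m-4)\ge3$. For $s<1$ the last term is at least $-(m-4)sF''/m$, so the sum is again positive. Thus $\LL_1(R_h')>0$.

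\medskip\noindent\emph{The case $h=n=2d$, $d\ge2$.} Let $\omega$ be uniform on the unit sphere of $\Hy\cap e^\perp$, so that $\omega_1=0$. Both $p_1$ and $p_2$ vanish at $e+i|e|\omega$. Hence $\LL_2(R)=E\,R(e+i|e|\omega)$ is a multiple of $\LL$.

The moments of degree $2j$ of $(\omega_2,\dots,\omega_n)$ are those of a Gaussian vector with covariances $\delta_{ab}-1/m$, divided by $\prod_{i<j}(n-2+2i)$. Since $|e|^2=mn$, there are integers $z_j$ with
\[
\frac{\LL_2(R_n)}{m^2}=1+\sum_{j=1}^mz_j\,\frac{d^j}{(d-1)d\cdots(d+j-2)}\,.
\]
Let $q$ be the largest prime power dividing $d$, and let $p$ be its prime. We show that every fraction in the sum has positive $p$-adic valuation $v_p$. The right side then cannot vanish.

For $j=1$ this is clear. For $j=J+2$, with $0\le J<2d$, we need the $p$-part of $J!\binom{d+J}J$ to be less than $q^{J+1}$. By Kummer's theorem, the binomial coefficient is prime to $p$ if $J<q$, which settles that case. If $J\ge q$, the same theorem bounds its $p$-part by $3d/q$. Moreover
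\[
v_p(J!)\le\frac{J-1}{p-1}\le v_p(q!)+J-q ,
\]
and $p^{v_p(q!)}d/q$ divides $q!$. So the $p$-part is at most $3\,q!\,q^{J-q}<q^{J+1}$. \qed

\section{Further results}\label{further}

\subsection{Any order development}

The developments in \cite{TZ} start from the normalized cumulant generating function $L_n(z)=\frac1n\log E(e^{nzr_n})$. Let $L_n^\circ$ be this function for the spherical law. Agreement with $L_n^\circ$ to any order already implies normality.

\begin{cor}
Under Assumption \ref{ass}, suppose that for some $z_0>0$ the sequence $\sup_{|z|\le z_0}|L_n(z)-L_n^\circ(z)|$ is negligible along an infinite set of sample sizes. Then $X$ or $Y$ is normal.
\end{cor}

\begin{proof}
Taking $z=v/n$, we see that $E(e^{vr_n})-\int e^{vr}f_n(r)\,dr$ is negligible uniformly in $|v|\le1$. All its derivatives in $v$ are bounded by $2e$ there. By finite differences, each derivative at $0$ is negligible. Now apply Theorem \ref{main}.
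\end{proof}

We do not claim that first-order tail asymptotics, or the law of $|r_n|$ alone, give the same conclusion.

\subsection{Known expectations}

When the centres are known we take them to be $0$ and use $\tilde r_n=\langle\X,\Y\rangle/(|\X|\,|\Y|)$. In the spherical case its density is $f_{n+1}$. Here the converse fails, and all the exceptions can be listed.

\begin{prop}\label{known}
Under Assumption \ref{ass}, let $P(X=0)=P(Y=0)=0$. Then $\tilde r_n$ has density $f_{n+1}$ for every $n\ge2$ if and only if one of $X,Y$ is symmetric and one of $X^2,Y^2$ is a multiple of a $\chi^2_1$ variable.
\end{prop}

For example, $Y$ may be any symmetric variable without an atom at $0$, and $X$ may have density $(1+\psi)\varphi$ with $\psi$ odd, $|\psi|\le1$ and $\int x\psi(x)\varphi(x)\,dx=0$.

\begin{proof}
If one variable is symmetric, the signs of the $X_iY_i$ are fair and independent of the moduli. The law of $\tilde r_n$ is then unchanged when both variables are multiplied by independent random signs. This reduces sufficiency to the normal case.

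Conversely, put $U=\X/|\X|$ and $U'=\Y/|\Y|$. For $n=2$,
\[
E(\tilde r_2^2)=\tfrac12+2E(U_1U_2)E(U_1'U_2'),\qquad E(U_1U_2)=\int_0^\infty\big(E\,Xe^{-tX^2}\big)^2dt .
\]
So one of the variables is symmetric, and we may symmetrize both. Then
\[
E(\tilde r_n^4)-\frac3{n(n+2)}=\frac{n+2}{n(n-1)}\Big(E\,p_4(U)-\frac3{n+2}\Big)\Big(E\,p_4(U')-\frac3{n+2}\Big).
\]
One factor, say the first, vanishes on a set of $n$ with $\sum1/n=\infty$. On that set $E(U_1^4)=3E(U_1^2U_2^2)$. With $\Phi(t)=E\,e^{-tX^2}$, this reads
\[
\int_0^\infty t\,(\Phi\Phi''-3\Phi'^2)\,\Phi^{n-2}\,dt=0 .
\]
The function $t(\Phi\Phi''-3\Phi'^2)$ is integrable, and $\Phi$ maps $(0,\infty)$ bijectively onto $(0,1)$. By M\"untz's theorem, $\Phi\Phi''=3\Phi'^2$. So $\Phi^{-2}$ is affine, and $X^2$ is a multiple of a $\chi^2_1$ variable.
\end{proof}

\section*{Appendix: algebraic computations}

\subsection*{Proof of Lemma \ref{gram}}

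Let $x_i=X_i-\bar X_n$. By \eqref{T}, $\pi_\lambda$ is the reduced polynomial congruent to $E\,p_\lambda(x)$ modulo the image of $T$. It is computed to any order in $\eps$ by iterating
\begin{equation}\label{red}
\ka_2P\equiv-\frac{DP}{n-1}\,.
\end{equation}
At leading order this sets $\ka_2=0$. The correction of order $\eps$ maps $\Od$ into $\Od$, because $D_2$ does.

Let $m_j$ be the central moments. We have $E\,p_\lambda(x)=n^\ell\prod m_{\lambda_i}+O(n^{\ell-1})$, which gives (a). For odd $i$ we have $E\,p_i(x)\in\Od$. So (b) follows from the classical formula
\[
\eps\,\mathrm{Cov}(p_i(x),p_j(x))=m_{i+j}-m_im_j-im_{i-1}m_{j+1}-jm_{i+1}m_{j-1}+ijm_2m_{i-1}m_{j-1}+O(\eps).
\]

For (c), write $\ka_6$ and $\ka_3^2$ in raw moments and pass to U-statistics. A sum over distinct indices is expressed in power sums by
\[
\sum x_{i_1}^{j_1}\cdots x_{i_\ell}^{j_\ell}=\sum_\tau\prod_{b\in\tau}(-1)^{|b|-1}(|b|-1)!\;p_{\sum_{r\in b}j_r},
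\]
where $\tau$ runs over the set partitions of $\{1,\dots,\ell\}$. Modulo $p_1,p_2$, and with $q_0=(n-1)\cdots(n-5)$, this gives
\[
q_0\,\kk_{\ka_6}\equiv q_1p_6-10q_2p_3^2,\qquad q_0\,\kk_{\ka_3^2}\equiv-q_2p_6+q_3p_3^2 .
\]
Apply $\Pi$ and invert the system. This gives (c) with $\vartheta=q_0/(q_1q_3-10q_2^2)$.

For (d), we have $\eps E(7p_4^2-3p_8)(x)=4E(x_1^8)+7(n-1)E(x_1^4x_2^4)$. The joint cumulant of $i$ copies of $x_1$ and $j$ copies of $x_2$ is
\[
\ka_{i+j}\big[(1-\eps)^i(-\eps)^j+(-\eps)^i(1-\eps)^j+(n-2)(-\eps)^{i+j}\big].
\]
In $E(x_1^4x_2^4)$, the coefficient of $\ka_5\ka_3$ is thus $-8\eps(1-7\eps)+O(\eps^3)$, and that of $\ka_2\ka_3^2$ is $-64\eps+O(\eps^2)$. Those of $\ka_8$ and $\ka_2\ka_6$ are $O(\eps^4)$ and $O(\eps^2)$. Hence
\[
\eps E(7p_4^2-3p_8)(x)=4(1-8\eps)W+112\ka_2V+7n(\ka_4+3\ka_2^2)^2+\cdots .
\]
The omitted coefficients are $O(\eps^2)$ for $\ka_8$ and $\ka_5\ka_3$, $O(\eps)$ for $\ka_2\ka_6$ and $\ka_2\ka_3^2$, and $O(1)$ for $\ka_4^2$, $\ka_2^2\ka_4$ and $\ka_2^4$. Up to terms $O(\eps)\ka_4^2$, rule \eqref{red} gives
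\[
\ka_2V\equiv-\eps W+O(\eps^2),\qquad\ka_2^2\ka_4\equiv\eps^2(W+2\ka_5\ka_3)+O(\eps^3),\qquad\ka_2^4\equiv O(\eps^3).
\]
Substituting proves (d). \qed

\subsection*{Formulas \eqref{table} and \eqref{C3}}

The first steps of \eqref{rec} are $C_1P=DP$ and
\begin{align*}
C_2P&=DC_1P-2(1-\eps)\ka_3D_1P,\\
C_3P&=DC_2P-4(1-\eps)\ka_3D_1C_1P-2(1-\eps)\big((1-\eps)\ka_5+4\ka_2\ka_3\big)D_1P .
\end{align*}
We have $C_1\ka_4=V-\eps\ka_6+8\ka_2\ka_4$. At $\eps=0$,
\[
C_2\ka_4=\ka_8+40\ka_5\ka_3+28\ka_4^2+20\ka_2V+80\ka_2^2\ka_4,\qquad C_1V=W+20\ka_4^2+12\ka_2V .
\]
At $\ka_2=\ka_4=0$,
\[
D_2\ka_8=\ka_{10}+56\ka_7\ka_3+70\ka_5^2,\qquad D_2(\ka_5\ka_3)=\ka_7\ka_3+\ka_5^2 .
\]
Substituting these in the recursion gives \eqref{table}.

For \eqref{C3}, recall that $\Od$, $\ka_2$, $\ka_6$ and $\ka_{10}$ vanish at $Y$, while $\ka_4^Y=y$ and $\ka_8^Y=-15y^2$. Therefore
\[
(D_2\ka_2)^Y=y,\quad(D_2\ka_6)^Y=5y^3/y=5y^2,\quad(D_2\ka_{10})^Y=\ka_{12}^Y-3600y^3,
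\]
and $\eta y^3=\ka_{12}^Y+495y\ka_8^Y+5775y^3=\ka_{12}^Y-1650y^3$. Modulo $\Od$ and $\eps$,
\[
C_2\ka_6\equiv\ka_{10}+28\ka_2\ka_8+164\ka_4\ka_6+560\ka_2\ka_4^2+168\ka_2^2\ka_6 .
\]
Hence $(C_3\ka_6)^Y=\ka_{12}^Y+(-3600-420+820+560)y^3+O(\eps)=(\eta-990)y^3+O(\eps)$.

Finally, modulo $\ka_2\Od^2$, $\eps\Od$ and $\eps^2$,
\[
C_2\ka_3^2\equiv2\ka_5^2+2\ka_7\ka_3+48\ka_4\ka_3^2-\eps(8\ka_4\ka_6+56\ka_2\ka_4^2).
\]
Hence $n(C_3\ka_3^2)^Y=-(-60+96)y^3-(40+56)y^3+O(\eps)=-132y^3+O(\eps)$.

\end{document}
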